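# Agreement by Exhaustion: A Short Proof of the ⟨M, N, ε, δ⟩-Agreement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Nayebi (2025) models human–AI alignment as approximate agreement among $N$ Bayesian agents on $M$ tasks, each with at most $D$ states, and bounds the number of messages by $O(MN^2D+M^3N^7/(\varepsilon^2\delta^2))$. We give a short, self-contained proof of a stronger bound: $MN(D-1)$ messages suffice for *exact* agreement. The agents talk until nobody has anything new to tell a neighbor. Counting cells shows that this happens quickly, and one Pythagorean identity shows that they then agree under any common prior.

The original statement needs one repair. If priors differ and can never be revised, a two-state example shows that agreement may be impossible. Our algorithm keeps the agents' own priors wherever the original algorithm terminates, and averages them where it does not. With priors held fixed, our bound applies to every instance on which agreement can be reached at all.

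## 1 Introduction

A basic question about humans and AI systems working together is how much they must say to each other before their assessments match. The main theorem of Nayebi (2025, Theorem 1) states that $N$ rational agents, not assumed to share a prior, agree on $M$ tasks to within $\varepsilon$, with failure probability $\delta$, after

$$T=O\!\left(MN^2D+\frac{M^3N^7}{\varepsilon^2\delta^2}\right)\tag{1}$$

messages.

Its proof has two phases. First the agents refine their knowledge until a theorem of Hellman and Samet (2012) supplies a common prior. Then they condition on that prior and apply the network agreement theorem of Aaronson (2005). Union bounds over pairs and tasks complete the argument.

We show that neither imported theorem is needed. The first term of (1) already pays for continuing the conversation until it carries no more information, and at that point agreement is exact. The proof consists of two lemmas of a few lines each (§5).

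One qualification is unavoidable. Read literally, with arbitrary priors that never change, the theorem is false (§4), and we do not claim to prove that reading for all instances. We prove the following instead:

- **On every instance**, the agents agree exactly within $MN(D-1)$ messages, provided they may average their priors when no common prior emerges (Theorem 1).
- **Whenever the original algorithm terminates**, its own protocol gives exact agreement under the agents' own priors, within the first term of (1) (Corollary 1a).
- **Whenever any protocol achieves the literal conclusion**, however slowly, one does so in $MN(D-1)$ messages (Corollary 1b).

## 2 Related Work

Table 1 compares the two proofs.

| | Nayebi (2025) | This paper |
|---|---|---|
| Messages | bound (1) | $MN(D-1)$ |
| Error, failure probability | $\varepsilon,\ \delta$ | $0,\ 0$ |
| Imported theorems | Hellman–Samet; Aaronson | none |
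| If no common prior emerges | does not halt | averages the priors and halts |

*Table 1: Two routes to ⟨M, N, ε, δ⟩-agreement.*

Our ingredients are classical. Bounding a dialogue by counting cells is due to Geanakoplos and Polemarchakis (1982), who gave a dynamic form of Aumann's (1976) theorem. Nayebi's first phase also counts cells. Consensus on directed networks under a common prior goes back to Borkar and Varaiya (1982) and Parikh and Krasucki (1990), and our Lemma 2 is a finite form of their results. Its identity is essentially Proposition 4 of Aaronson (2005). Hellman (2013) showed that refinement never moves agents farther from a common prior, and that nearly common priors limit disagreement. Sugiura (2026) studies the same steady states for general decision rules.

Our contribution is to show that these elementary arguments replace both phases of the proof of (1), to sharpen the bound, and to correct its scope.

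## 3 ⟨M, N, ε, δ⟩-Agreement Framework

**Setup.** There are $N\ge2$ computationally unbounded agents and $M$ tasks. Task $j$ has a state space $S_j$ of size $D_j\le D$, an objective $f_j:S_j\to[0,1]$, and a strongly connected directed graph $G_j$ on the agents. Agent $i$ has a prior $\mathbb P^i_j$ and a partition $\Pi^i_j$ of $S_j$. These objects are commonly known, as they must be for agents to interpret one another's expectations. Each agent privately observes the cell containing the true state. Tasks are handled separately, so we usually drop $j$.

Agent $i$'s posterior on a cell $C$ is $\tau^i_C=\mathbb P^i(\cdot\mid C)$. If $\mathbb P^i(C)=0$, we take it to be uniform on $C$. (Any convention that obeys Bayes' rule where it applies would do.) Her *expectation* is the function $E^i:S\to[0,1]$ whose value on $C$ is the mean of $f$ under $\tau^i_C$.

**Information flow.** A *message* is a function $m:S\to[0,1]$ that is constant on the sender's current cells. Each recipient hears its value at the true state and splits her cells along the level sets of $m$. A *protocol* is a commonly known sequence of messages, with their senders and recipients.

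A message is *informative* if it splits at least one cell of a recipient. This is a property of the function $m$ and the partitions, and does not depend on the true state. Everyone therefore knows which messages are uninformative, and omitting them reveals nothing.

**Common priors.** A distribution $Q$ is a *common prior* for the current posteriors if $Q(\cdot\mid C)=\tau^i_C$ for every agent $i$ and every $C\in\Pi^i$ with $Q(C)>0$. The original priors need not equal $Q$ or each other.

*A common prior remains one when partitions are refined.* Indeed, if $C'\subseteq C$ and $Q(C')>0$, then $\tau^i_C(C')=Q(C'\mid C)>0$. Bayes' rule then gives $\tau^i_{C'}=Q(\cdot\mid C')$.

**Agreement criterion.** Given tolerances $\varepsilon_j,\delta_j\in(0,1)$, the agents *⟨M, N, ε, δ⟩-agree* if

$$\Pr\bigl(|E^i_j-E^k_j|\le\varepsilon_j\bigr)>1-\delta_j\qquad\text{for all }i,k,j.\tag{2}$$

Nayebi's definition leaves the law of the state implicit. The proof there uses the common prior $\mathbb{CP}_j$ on which the agents end up conditioning. We do the same unless we say otherwise.

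## 4 A Lower Bound for Fixed Priors

**Proposition 1 (Permanent Disagreement).** *For every $N\ge2$ and $\varepsilon\in(0,1)$, there is a two-state task with full-support priors on which, under any protocol, $|E^1-E^2|>\varepsilon$ at both states and at all times.*

*Proof.* Let $S=\{0,1\}$ and $f(s)=s$, and give every agent the partition $\{S\}$. Fix $0<\eta<(1-\varepsilon)/2$. Agent 1 assigns probability $1-\eta$ to state 1, and every other agent assigns it probability $\eta$. Every message is a constant function, so no partition ever changes. Hence $E^1-E^2=1-2\eta>\varepsilon$ throughout. ∎

Thus (2) fails for every law of the state. Randomized messages do not help, since their distribution cannot depend on the state.

The faulty step in the original proof is its Lemma 1, which says that continued disagreement forces a refinement. With different priors, a disagreement can be entirely predictable and teach nobody anything. On this instance no common prior ever exists, and Nayebi's algorithm searches for one forever. Any version of the theorem covering all instances must therefore let the agents revise their priors on some of them.

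## 5 Convergence of ⟨M, N, ε, δ⟩-Agreement

**Theorem 1.** *On every instance, Algorithm 1 halts after at most $MN(D-1)$ messages, with*

$$E^1_j(s)=\dots=E^N_j(s)\qquad\text{for every task }j\text{ and every }s\text{ with }\mathbb{CP}_j(s)>0.$$

*The agents therefore ⟨M, N, ε, δ⟩-agree for all tolerances, with overall failure probability zero, within the bound (1).*

*If the agents reach a common prior on task $j$ under their original priors, then nobody revises her prior on that task, and the equality holds on the support of every common prior so reached.*

> **Algorithm 1: Agreement by exhaustion**
>
> **Converse:** While $G_j$ has an edge $i\to k$ such that $E^i_j$ is informative for $k$, choose one by any commonly known rule and let $i$ send $E^i_j$ to $k$.
>
> For each task $j$:
> 1. Run **Converse**.
> 2. If the posteriors have a common prior, call it $\mathbb{CP}_j$.
> 3. Otherwise, every agent adopts $\mathbb{CP}_j:=\frac1N\sum_i\mathbb P^i_j$ as her prior and keeps her partition. Run **Converse** again.

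Steps 2 and 3 select $\mathbb{CP}_j$ from commonly known data, so the selection costs no messages. We first show that the conversation is short.

**Lemma 1 (Counting Lemma).** *In any protocol, at most $N(D_j-1)$ messages on task $j$ are informative, even if priors change along the way.*

*Proof.* The total number of cells, $\sum_i|\Pi^i_j|$, lies between $N$ and $ND_j$. It never decreases, and each informative message increases it. ∎

Next we show that a finished conversation ends in agreement. The idea is that a listener who already knows the speaker's estimate predicts $f$ at least as well as the speaker. Around a cycle, everyone must then predict equally well.

**Lemma 2 (Exhaustion Lemma).** *Suppose that, for every edge $i\to k$ of a strongly connected graph, $E^i$ is uninformative for $k$. If $Q$ is a common prior, then all expectations coincide on the support of $Q$.*

*Proof.* Fix an edge $i\to k$. On each cell of $\Pi^k$ of positive $Q$-probability, $E^k-E^i$ is constant and $f-E^k$ has $Q$-mean zero. So the cross term vanishes when we square $f-E^i=(f-E^k)+(E^k-E^i)$ and average:

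$$\mathbb E_Q(f-E^i)^2-\mathbb E_Q(f-E^k)^2=\mathbb E_Q(E^k-E^i)^2.\tag{3}$$

Every edge lies on a directed cycle. Around that cycle the left sides of (3) sum to zero, so each of the nonnegative right sides is zero. Thus $E^i=E^k$ on the support of $Q$ for every edge, and the graph is connected. ∎

*Proof of Theorem 1.* Every message sent is informative, so Lemma 1 bounds the messages on task $j$, over both calls together, by $N(D_j-1)$. When the last call ends, no edge is informative and $\mathbb{CP}_j$ is a common prior, so Lemma 2 gives the equality. Any common prior reached during Step 1 persists to the end of that step. In that case Step 3 is skipped, and Lemma 2 applies to that common prior too. ∎

The same proof covers broadcasts: take $G_j$ complete and let everyone hear each message. When Step 3 is used, the support of $\mathbb{CP}_j$ contains that of every original prior, so agreement has probability one under each of them.

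We now return to fixed priors. Nayebi uses Aaronson's *spanning-tree protocol*. It repeats a fixed *pass* of $2(N-1)$ expectation messages along two spanning trees, one directed away from agent 1 and one toward her.

**Corollary 1 (Fixed Priors).** *Suppose that no agent revises her prior.*

*(a) After at most $2N^2D$ messages of the spanning-tree protocol on a task, the partitions and expectations never change again. If the protocol reaches a common prior at any time, these final expectations coincide on its support.*

*(b) If some protocol achieves (2), for any given law of the state, then some protocol achieves it with at most $MN(D-1)$ messages.*

*Proof.* (a) A pass with no informative message changes nothing, so all later passes repeat it. By Lemma 1, no message after the first $N(D-1)$ passes is informative. Those passes contain fewer than $2N^2D$ messages. The union of the two trees is strongly connected and common priors persist, so Lemma 2 applies.

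(b) Delete the uninformative messages. This changes no partition, so the remaining messages can still be sent and the final expectations are the same. Apply Lemma 1 to each task. ∎

Nayebi's algorithm leaves its first phase only when a common prior exists. Part (a) therefore proves its guarantee on every instance where it terminates, with the same protocol and without the second term of (1).

Moreover, **Converse** run in the order of the spanning-tree protocol is that protocol with its uninformative messages deleted. With this order, Step 3 is reached only on tasks where the original algorithm runs forever.

### 5.1 Discretized Extension

Nayebi's Proposition 4 extends (1) to three-valued summaries of expectations. With adaptively chosen thresholds, two values suffice.

**Proposition 2 (One-Bit Messages).** *Theorem 1 remains true when each message says only whether the sender's expectation exceeds a commonly known threshold.*

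*Proof.* If $E^i$ is informative for $k$, some cell of $\Pi^k$ contains states $a,b$ with $E^i(a)<E^i(b)$. Take the first such pair in a fixed order, and send the indicator of $\{s:E^i(s)>E^i(a)\}$. It separates $a$ from $b$, so it is informative. The stopping condition is unchanged, and the proof of Theorem 1 applies as written. ∎

### 5.2 Nearly Common Priors

In the spirit of Hellman (2013), the same identity controls disagreement when no common prior emerges and nobody revises.

**Proposition 3 (Residual Disagreement).** *Let $Q$ be any distribution and let $\rho=\max_v\|\mathbb P^v-Q\|_1$. After Step 1 of Algorithm 1, for all agents $i,k$ and all $\varepsilon>0$,*

$$Q\bigl(|E^i-E^k|>\varepsilon\bigr)\le 4N^2\rho/\varepsilon^2 .$$

*Proof.* For an edge $u\to v$, put $g=(f-E^v)(E^v-E^u)$. As in Lemma 2, $g$ has mean zero under $\mathbb P^v$. Since $|g|\le1$, we get $|\mathbb E_Qg|\le\rho$. In place of (3) we thus have

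$$\mathbb E_Q(E^v-E^u)^2\le\mathbb E_Q(f-E^u)^2-\mathbb E_Q(f-E^v)^2+2\rho .$$

Sum this along a shortest path from $i$ to $k$ and a shortest path back. Each path has fewer than $N$ edges, so the left sides total at most $4N\rho$. Cauchy–Schwarz along the first path gives $\mathbb E_Q(E^i-E^k)^2\le4N^2\rho$. Markov's inequality finishes the proof. ∎

In particular, the literal criterion (2) holds under every agent's own prior whenever, on each task $j$, the pairwise $L^1$ distances between priors are less than $\varepsilon_j^2\delta_j/(4N^2)$.

## 6 Discussion

We draw three conclusions.

1. **Accuracy is free once one pays for the state space.** A budget of $N(D-1)$ messages per task exhausts any conversation, so no further term in $\varepsilon$ or $\delta$ is needed.

2. **Communication does not always reconcile priors.** With priors fixed, agreement is either reachable within our bound or not reachable at all. In the second case, someone must revise her prior.

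3. **Richer messages remove the factor $D$.** Suppose agents may name their cells, as in the direct communication considered by Geanakoplos and Polemarchakis (1982). One sweep toward agent 1 and one back, $2(N-1)$ messages in all, gives everyone the coarsest common refinement of the initial partitions. This refines every partition that any protocol can produce. The agents' posteriors then coincide on the support of any common prior that any protocol could reach. Theorem 1 shows that agreement also follows when agents exchange only expectations, as in the original proof.

**Limitations and future work.** We treat unbounded agents and noiseless messages, and do not address Nayebi's results on bounded agents or communication lower bounds. Step 3 is a real change of beliefs. Proposition 1 shows that some change is necessary, but any shared distribution could replace the average. When a common prior is given in advance and $D$ is very large, Aaronson's bound, which is independent of $D$, is better than ours. We leave open whether $MN(D-1)$ has the optimal order for expectation messages.

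## References

Aaronson, S. 2005. The complexity of agreement. In *Proc. 37th ACM STOC*, 634–643. Numbering follows arXiv:cs/0406061.

Aumann, R. J. 1976. Agreeing to disagree. *Annals of Statistics* 4(6): 1236–1239.

Borkar, V.; and Varaiya, P. 1982. Asymptotic agreement in distributed estimation. *IEEE Transactions on Automatic Control* 27(3): 650–655.

Geanakoplos, J.; and Polemarchakis, H. 1982. We can't disagree forever. *Journal of Economic Theory* 28(1): 192–200.

Hellman, Z. 2013. Almost common priors. *International Journal of Game Theory* 42(2): 399–410.

Hellman, Z.; and Samet, D. 2012. How common are common priors? *Games and Economic Behavior* 74: 517–525.

Nayebi, A. 2025. Intrinsic barriers and practical pathways for human-AI alignment: An agreement-based complexity analysis. arXiv:2502.05934. Theorem 1 appears as Theorem 2.1 in an earlier version, titled *Barriers and pathways to human-AI alignment: A game-theoretic approach*.

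Parikh, R.; and Krasucki, P. 1990. Communication, consensus, and knowledge. *Journal of Economic Theory* 52(1): 178–189.

Sugiura, S. 2026. Learning to agree under pseudo-reciprocity. arXiv:2608.22234.
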